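\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{assum}{Assumption}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Almost Global Convergence in Safe Sliding Mode Control of Double Integrator Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study whether a unit-vector sliding mode controller for an uncertain double integrator inherits almost global convergence from the safe velocity field that defines its sliding manifold. We show that the usual reaching condition does not imply this, in any dimension $n\geq2$. Suppose that the nominal input matrix is the identity and that the field is $C^3$ near a nondegenerate false equilibrium which attracts a safe trajectory. For any small constant input misalignment, if the reaching margin is small enough, an admissible disturbance depending on time only merges an open set of initial states into one trajectory that ends at this equilibrium. If input uncertainty of norm close to one is allowed, the same happens for arbitrarily large gains and with no additive disturbance. Conversely, for perturbations that are locally Lipschitz in the state, we give an explicit gain under which only a null set of initial states lands on an invariant null set of the sliding dynamics. Such a gain exists whenever the input uncertainty has norm below $2\sqrt2/3$. For a misalignment of size $\gamma$ it exceeds the usual gain by a fraction of order $\gamma^2$, and this order is optimal.
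\end{abstract}

\begin{IEEEkeywords}
Sliding mode control, safety control, almost global convergence, reaching phase, double integrator systems
\end{IEEEkeywords}

\section{INTRODUCTION}

Sliding Mode Control (SMC) rests on a reduction principle: if a manifold is reached in finite time and the motion on it converges, then the closed loop converges, whatever the matched perturbation \cite{Utkin1992}. Among obstacles, the motion on the manifold can in general converge only from \emph{almost} every point \cite{Koditschek1990}. In particular, velocity fields obtained from a Control Barrier Function (CBF) typically have false equilibria \cite{Reis2021,Mestres2025}. Gomez and Cruz-Ancona \cite{Gomez2025}, in the spirit of \cite{Guldner1995}, use the graph of such a field as the sliding manifold of a double integrator and prove safe reaching in finite time. They note that false equilibria obstruct global stability, and suggest building the manifold from a field that is both safe and stabilizing.

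This suggestion needs an almost global version of the reduction principle. Such a version is not automatic. The reaching phase maps a space of dimension $2n$ into one of dimension $n$, so it might send a set of positive measure into the null set on which the sliding motion fails. The same issue arises in attitude control, where almost global stability has been inferred from finite-time reaching and the properties of the sliding motion \cite{GomezCortes2019}. The closest results that we know concern smooth systems. In \cite{Welde2023}, funneling of a non-negligible set into a saddle of a cascade is excluded by the stable manifold theorem, and in \cite{Angeli2011} almost global stability is shown to be robust to small disturbances. Neither covers a discontinuous loop with large perturbations.

In this paper, we study this question for the system considered in \cite{Gomez2025},
\begin{equation}\label{ec:sys}
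\ddot x=G(\bx)\left((I+\Delta(t,\bx))u+\delta(t,\bx)\right),\quad t\geq0,
\end{equation}
where $x,u\in\R^n$, $n\geq 2$, $\bx=(x,\dot x)$, and $G$ is locally Lipschitz and invertible. We call $(\Delta,\delta)$ the \emph{perturbation}. The safe positions are $\cO=\{x:h(x)>0\}$, with $h$ of class $C^2$. A velocity field $v$ with locally Lipschitz derivative is given on a neighborhood of the closure of $\cO$. The sliding variable, the manifold and the control are
\begin{equation}\label{ec:control}
\sigma=\dot x-v(x),\qquad \cS=\{\sigma=0\},\qquad u=-k\,G^{-1}\theta(\sigma),\qquad \theta(\sigma):=\frac{\sigma}{\|\sigma\|},
\end{equation}
with a scalar gain $k>0$. We use $(x,\sigma)$ as coordinates on $\cO\times\R^n$, and solutions are those of Filippov \cite{Filippov1988}. The next two definitions describe the opposite behaviors of interest. In both, the perturbation is fixed.

\begin{defi}
The reaching phase is \emph{nonsingular} if the following holds for every Borel null set $\cN\subset\cO$ that is forward invariant for $\dot x=v(x)$: the initial states whose solutions first meet $\cS$ at a position in $\cN$ form a null set of $\R^{2n}$.
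\end{defi}

\begin{defi}
The perturbation \emph{collapses} a set $\mathcal B$ of initial states at time $T$ if all solutions from $\mathcal B$ first meet $\cS$ at time $T$, and at one and the same point.
\end{defi}

We show that the almost global reduction principle is false in general. For $G=I$, a perturbation that depends on time only, and that respects the reaching condition, can collapse an open ball onto a trajectory leading to a nondegenerate false equilibrium. This happens with an arbitrarily small constant misalignment $\Delta$ if the reaching margin is small, and with arbitrarily large gains if $\|\Delta\|$ may be close to one. We also give an explicit gain that makes the reaching phase nonsingular. For small misalignments, the two results match up to a constant depending on $n$.

The paper is arranged as follows. Section~\ref{sec:main} contains the gain condition and then the construction of the collapsing perturbations. Section~\ref{sec:example} applies both to the planar obstacle of \cite{Gomez2025}, and Section~\ref{sec:conclusion} lists what remains open. Norms are Euclidean, $D$ denotes a Jacobian, and $E:=G\Delta G^{-1}$.

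A perturbation is \emph{admissible} if it satisfies the following assumptions.

\begin{assum}\label{ass:delta}
There is a known function $d$ with $\|\delta(t,\bx)\|\leq d(t,\bx)$. The functions $\Delta$, $\delta$ and $d$ are measurable in $t$. They are locally bounded and locally Lipschitz in $\bx$, uniformly on bounded time intervals.
\end{assum}

\begin{assum}\label{ass:matrix}
There are known constants $0\leq\gamma<1$ and $\mu\geq-\gamma$ such that $\|E\|\leq\gamma$ and $\lambda_{\min}\left(\frac12(E+E^T)\right)\geq\mu$ for all $(t,\bx)$.
\end{assum}

These differ from the assumptions of \cite{Gomez2025} in two respects: continuity in $\bx$ is strengthened to a Lipschitz condition, and $\gamma$ bounds $E$ rather than $\Delta$.

\section{Almost global convergence in position}\label{sec:main}

With $\dot v=Dv(x)(v(x)+\sigma)$, the closed loop reads
\begin{equation}\label{ec:loop}
\dot x=v(x)+\sigma,\qquad \dot\sigma=-k(I+E)\theta(\sigma)+f,\qquad f:=G\delta-\dot v,
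\end{equation}
where $\theta(0)$ stands for the closed unit ball. We consider the gains
\begin{equation}\label{ec:gain}
k=\frac{\kappa+\rho+\Xi(x)\|\sigma\|^2}{m},\qquad \rho:=\|G\|d+\|\dot v\|,
\end{equation}
with constants $\kappa>0$ and $0<m\leq1+\mu$, and a locally Lipschitz function $\Xi\geq0$ on $\cO$. The choice $m=1+\mu$, $\Xi=0$ is the gain of \cite[Theorem 1]{Gomez2025}. Since $\|f\|\leq\rho$, every such gain yields the reaching condition
\begin{equation}\label{ec:reach}
\frac{d}{dt}\|\sigma\|\leq-\kappa-\Xi(x)\|\sigma\|^2\quad\text{whenever }\sigma\neq0 .
\end{equation}
Thus solutions cannot leave $\cS$, on which $\dot x=v(x)$, and they are unique in forward time.

Subsection~\ref{sec:positive} shows that a suitable $m$ makes the reaching phase nonsingular. Subsection~\ref{sec:negative} shows that \eqref{ec:reach} alone does not.

\subsection{Nonsingular reaching phase}\label{sec:positive}

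Let
\begin{equation*}
m^*:=\max\left\{1+\mu-\frac{\gamma^2}{4},\ m_0(\gamma)\right\},\qquad
m_0(\gamma):=\begin{cases}1-\gamma,&\gamma\leq\frac23,\\[2pt] \frac23-\frac34\gamma^2,&\gamma>\frac23.\end{cases}
\end{equation*}
We have $m^*\leq1+\mu$, and $m^*>0$ whenever $\gamma<2\sqrt2/3$.

\begin{theo}\label{theo:positive}
Let the perturbation be admissible and let $k$ be given by \eqref{ec:gain}. The reaching phase is nonsingular in each of the following cases:
\begin{enumerate}
\item[(i)] $0<m\leq m^*$;
\item[(ii)] $E$ is symmetric and locally Lipschitz in $(t,\bx)$.
\end{enumerate}
\end{theo}

\textit{Proof.}
We first compare two solutions near $\cS$, and then apply Fubini's theorem.

Fix $t_*\geq0$, $x_*\in\cO$ and a compact neighborhood of $(x_*,0)$. Let $L>0$ be a Lipschitz constant there for the right-hand sides of \eqref{ec:loop}, valid for $t\leq t_*+2$ and with $\theta(\sigma)$ replaced by any fixed vector of the unit ball. Take $T_0\leq\min\{1,1/(8L)\}$ and $\varepsilon\leq\min\{1,\kappa T_0,\kappa/(4L)\}$, and put $\mathcal Q=\{\|x-x_*\|<\varepsilon,\ \|\sigma\|<\varepsilon\}$. For small $T_0$ and $\varepsilon$, a solution that starts in $\mathcal Q$ at a time $t_0$ with $|t_0-t_*|<\varepsilon$ stays in the neighborhood up to $t_0+T_0$. By \eqref{ec:reach}, it is then on $\cS$.

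For two such solutions put $\eta=x_1-x_2$, $\xi=\sigma_1-\sigma_2$, $r_j=\|\sigma_j\|$, $\bar r=(r_1+r_2)/2$ and $\theta_j=\theta(\sigma_j)$. We claim that
\begin{equation}\label{ec:claim}
\int_{t_0}^{t_0+T_0}\|\xi\|\,dt\leq\int_{t_0}^{t_0+T_0}\|\eta\|\,dt+C\|\xi(t_0)\|.
\end{equation}
Evaluate $k$, $E$, $f$ and $\rho$ along the first solution. This changes the equation for $\sigma_2$ by at most $L(\|\eta\|+\|\xi\|)$.

Consider case (i), and suppose that $\sigma_1$, $\sigma_2$ and $\xi$ are nonzero. Since $\|\xi\|\leq2\bar r$,
\begin{equation}\label{ec:product}
\frac{d}{dt}\left(\bar r\|\xi\|\right)\leq\|\xi\|\left(\rho-k\tr[(I+E)W]\right)+2L\bar r(\|\eta\|+\|\xi\|),
\end{equation}
where
\begin{equation*}
W=\frac{\bar r(\theta_1-\theta_2)\xi^T}{\|\xi\|^2}+\frac12\left(\theta_1\theta_1^T+\theta_2\theta_2^T\right).
\end{equation*}
Write $\theta_{1,2}=e_1\cos\vartheta\pm e_2\sin\vartheta$, with $e_1,e_2$ orthonormal and $\vartheta\in[0,\pi/2]$. Then $\xi=(r_1-r_2)e_1\cos\vartheta+2\bar re_2\sin\vartheta$. Hence $s:=2\bar r\sin\vartheta/\|\xi\|$ lies in $[0,1]$, and the first term of $W$ is $se_2\xi^T/\|\xi\|$. This gives
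\begin{equation*}
\tr[(I+E)W]\geq s^2-\gamma s+1+\mu\geq1+\mu-\gamma^2/4 .
\end{equation*}
Moreover, in the basis $e_1,e_2$,
\begin{equation*}
W=\begin{pmatrix}\cos^2\vartheta&0\\ \pm s\sqrt{1-s^2}&\sin^2\vartheta+s^2\end{pmatrix}.
\end{equation*}
The sum of its singular values is $(\tr W^TW+2\det W)^{1/2}=\sqrt{1+3s^2}$. Therefore
\begin{equation*}
\tr[(I+E)W]\geq1+s^2-\gamma\sqrt{1+3s^2}\geq m_0(\gamma),
\end{equation*}
the minimum being attained at $\sqrt{1+3s^2}=\max\{1,3\gamma/2\}$. So the trace is at least $m^*$. As $2L\bar r\leq\kappa/2$, inequality \eqref{ec:product} yields
\begin{equation*}
\frac{d}{dt}\left(\bar r\|\xi\|\right)\leq\frac\kappa2\left(\|\eta\|-\|\xi\|\right).
\end{equation*}
If one solution is on $\cS$, then $\bar r\|\xi\|=r_j^2/2$ for the other, and the same inequality follows from \eqref{ec:reach}. It also holds almost everywhere on $\{\xi=0\}$. Integration gives \eqref{ec:claim}.

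In case (ii) we use the classical monotonicity argument \cite{Brezis1973}. The matrix $H=(I+E)^{-1}$ is positive definite and Lipschitz in time along the first solution, and $\xi^T(\theta_1-\theta_2)\geq0$. Hence $\frac{d}{dt}\xi^TH\xi\leq C\|\xi\|(\|\eta\|+\|\xi\|)$. Gronwall's inequality gives $\|\xi(t)\|\leq C(\|\xi(t_0)\|+\int\|\eta\|)$, and \eqref{ec:claim} follows if $T_0$ is small.

By \eqref{ec:claim} and $\|\dot\eta\|\leq L(\|\eta\|+\|\xi\|)$, the position at time $t_0+T_0$ depends continuously on the state at time $t_0$. If $\xi(t_0)=0$, we obtain $\sup\|\eta-\eta(t_0)\|\leq\frac14\sup\|\eta\|$, and so
\begin{equation*}
\tfrac23\|\eta(t_0)\|\leq\|\eta(t_0+T_0)\|\leq\tfrac43\|\eta(t_0)\|.
\end{equation*}
For each fixed $\sigma(t_0)$, the map $x(t_0)\mapsto x(t_0+T_0)$ is therefore bi-Lipschitz. Let $\cN$ be a forward invariant Borel null set. By Fubini's theorem, the states in $\mathcal Q$ with $x(t_0+T_0)\in\cN$ form a null set. This set contains every state in $\mathcal Q$ that lands in $\cN$.

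Finally, countably many of the sets $(t_*-\varepsilon,t_*+\varepsilon)\times\mathcal Q$ cover $\R_{\geq0}\times\cS$. A solution that starts off $\cS$ and lands in $\cN$ is in one of them at some rational time $t_0$ before landing. Off $\cS$ the flow from time $0$ to time $t_0$ is locally bi-Lipschitz, so preimages of null sets are null. A countable union completes the proof. \IEEEQEDclosed

The term $\Xi$ takes care of safety. It is a static version of the tuning in \cite[Proposition 1]{Gomez2025}, which in turn draws on \cite{Molnar2022}.

\begin{cor}\label{cor:positive}
Let the hypotheses of Theorem~\ref{theo:positive} hold. Suppose that, on $\cO$, the field $v$ has at most linear growth, $\nabla h\,v\geq-\alpha h$ for some $\alpha>0$, and
\begin{equation*}
\Xi\geq\frac{\alpha^2}{4\kappa}+\frac{\|\nabla h\|}{h}.
\end{equation*}
Suppose also that $x_{goal}\in\cO$ is an asymptotically stable equilibrium of $v$ whose basin has full measure in $\cO$. Then every solution from $\cO\times\R^n$ exists and satisfies $x(t)\in\cO$ for all $t\geq0$, and it reaches $\cS$ within time $\|\sigma(0)\|/\kappa$. Almost every one converges to $(x_{goal},0)$.
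\end{cor}

\textit{Proof.}
By \eqref{ec:reach}, $\frac{d}{dt}\|\sigma\|\leq-\alpha\|\sigma\|-\|\nabla h\|\|\sigma\|^2/h$, while $\dot h\geq-\alpha h-\|\nabla h\|\|\sigma\|$. Hence $\|\sigma\|/h$ does not increase, and $\dot h\geq-(\alpha+C\|\nabla h\|)h$. Linear growth bounds $x$, and thus $\nabla h$, on bounded time intervals. So $h$ stays positive and the solution is complete. Now apply Theorem~\ref{theo:positive} to the complement of the basin in $\cO$. \IEEEQEDclosed

The exceptional null set depends on the perturbation. If only the norm bound is known, so that $\mu=-\gamma$, then $m^*=1+\mu$ for $\gamma\leq2/3$, and the usual gain needs no change. Notice also that the proof of Theorem~\ref{theo:positive} is local, and uses nothing about the first equation of \eqref{ec:loop} except that it is locally Lipschitz in $(x,\sigma)$.

\subsection{Collapse in the reaching phase}\label{sec:negative}

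From now on $G=I$. We identify $\R^n$ with $\mathbb C\times\R^{n-2}$, write $X=(X_\parallel,X_\perp)$, and put $JX=(iX_\parallel,0)$. The matrix $\Delta=-bJ$ is a constant misalignment of the input by the angle $\arctan b$ in one plane. It satisfies Assumption~\ref{ass:matrix} with $\gamma=b$ and $\mu=0$. Let $a(x):=Dv(x)v(x)$ be the acceleration of the sliding motion.

\begin{theo}\label{theo:negative}
There are constants $\varepsilon_1,\varepsilon_2>0$ and $\gamma_0<1$, depending only on $n$, with the following property. Let $v$ be of class $C^3$ near $z\in\cO$, let $k=k(x,\sigma)$ be positive and of class $C^2$ near $(z,0)$, and put $k_0=k(z,0)$. Let $\bar x(t)$ be the trajectory of $v$ from $z$, and let $\mathcal U$ be a neighborhood of $(z,0)$.
\begin{enumerate}
\item[(i)] Let $0<b\leq\frac12$, let $Da(z)$ be invertible, and let $\|a(z)\|\leq\varepsilon_1b^2k_0$. Then there is $\delta=\delta(t)$ with $\|\delta(t)\|\leq(1-3\varepsilon_1b^2)k_0$ such that $(-bJ,\delta)$ collapses an open ball.
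\item[(ii)] Let the Jacobian of $a/k(\cdot,0)$ at $z$ be invertible, and let $\|a(z)\|\leq\varepsilon_2k_0$. Then there is $\Delta=\Delta(t)$ with $\|\Delta(t)\|\leq\gamma_0$ such that $(\Delta,0)$ collapses an open ball.
\end{enumerate}
In both cases, the solutions from the ball stay in $\mathcal U$ up to the collapse time $T$, and they land at $(\bar x(T),0)$.
\end{theo}

Before the proof, we state the consequence for false equilibria.

\begin{cor}\label{cor:negative}
Let $v$ be of class $C^3$ near an equilibrium $x_e$, with $Dv(x_e)$ invertible. Suppose that a nonconstant trajectory of $v$ in $\cO$ converges to $x_e$. Let $k$ be given by \eqref{ec:gain}, with $d$ constant and $\Xi$ of class $C^2$. In each case below, there is an admissible perturbation, depending on time only, for which all solutions from an open ball stay safe and converge to $(x_e,0)$:
\begin{enumerate}
\item[(i)] $0<\gamma\leq\frac12$, $\mu=0$, $1-\varepsilon_1\gamma^2\leq m\leq1$ and $\kappa\leq\varepsilon_1\gamma^2d$. Here $\Delta=-\gamma J$ is constant.
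\item[(ii)] $\gamma=\gamma_0$ and $\mu=-\gamma_0$, with arbitrary $\kappa>0$, $d\geq0$ and $0<m\leq1+\mu$. Here $\delta=0$.
\end{enumerate}
\end{cor}

\textit{Proof.}
Let $z\to x_e$ along the trajectory. Then $a(z)\to0$ and $Da(z)\to Dv(x_e)^2$. Moreover $a(z)\neq0$, so $k$ is $C^2$ near $(z,0)$, and the gradient of $k(\cdot,0)$ stays bounded. Hence the hypotheses of Theorem~\ref{theo:negative} hold for $z$ close to $x_e$. In case (i), take $b=\gamma$ and $\|a(z)\|\leq\varepsilon_1\gamma^2d$. Then
\begin{equation*}
\|\delta\|\leq\frac{(1-3\varepsilon_1\gamma^2)(1+2\varepsilon_1\gamma^2)}{1-\varepsilon_1\gamma^2}\,d\leq d .
\end{equation*}
After time $T$, set $\delta=0$ in case (i) and $\Delta=0$ in case (ii). By \eqref{ec:reach}, the merged solution slides along $\bar x$. \IEEEQEDclosed

For $\mu=0$ and $0<\gamma\leq\frac12$, the choice $m\leq1-\gamma^2/4$ thus gives a nonsingular reaching phase for every $\kappa>0$, whereas $m\geq1-\varepsilon_1\gamma^2$ does not. The usual choice $m=1$ falls in the second range. Case (ii) shows that some restriction on $\gamma$ in Theorem~\ref{theo:positive} is unavoidable.

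To prove Theorem~\ref{theo:negative}, we design a reference solution that spirals into $\cS$ and attracts its neighbors before it lands. The difficulty is that a displacement in position affects $\sigma$ only weakly. We amplify this weak effect along an expanding direction of the variational equation, and then turn that direction into a contracting one. Exchanging such directions is an idea from the theory of Lyapunov exponents \cite{Bochi2002}, and steering the direction of a tangent vector is standard in \cite{Colonius2000}. The feedback laws below serve only to generate functions of time.

\paragraph{The reference solution}
Define $\epsilon$ by $(1+220n\epsilon)^{2n}=8/7$, so that $\epsilon<10^{-4}$, and let $\bar c=\epsilon^2b^2$. In case (i), put $\beta=1$ and $\varepsilon_1=\epsilon^2/20$. In case (ii), put $b=\frac12$, $\beta=\bar c/54$, $\varepsilon_2=\beta\bar c/20$ and $\gamma_0=(1-\bar c^2/324)^{1/2}$. With $k_1:=\beta k_0$, both cases give $\|a(z)\|\leq k_1\bar c/20$.

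Let $K=I-bJ$, $R=\exp(\phi J)$ and $e=(1,s)$, with $s\in\R^{n-2}$. For $n=2$, all components in $\R^{n-2}$ are absent. The reference is
\begin{equation*}
\sigma_*=rRe,\qquad \dot x_*=v(x_*)+\sigma_*,\qquad r'=-cr,\quad\phi'=\omega,\quad s'=\nu,
\end{equation*}
where the prime denotes differentiation in the fast time $\tau$ given by $dt=r\,d\tau/k_1$. The \emph{steering input} $U=(c,\omega,\nu)$ will be piecewise continuous. We have
\begin{equation*}
\dot\sigma_*=k_1RF,\qquad F:=(-c+i\omega,\ \nu-cs).
\end{equation*}
We call $U$ \emph{allowed} if $(s,U)$ stays in the bounded open set
\begin{equation*}
\|s\|<1,\quad\|\nu\|<1,\quad\bar c/2<c<2\bar c,\quad\|F+K\theta(e)\|<1-\bar c/4 .
\end{equation*}
This set contains the points with $s=\nu=0$, $c=\bar c$ and $|\omega-b|\leq\epsilon b$, since there $\|F+K\theta(e)\|^2=(1-\bar c)^2+(\omega-b)^2\leq1-\bar c+\bar c^2$. Starting from $r=r_0$, an allowed input brings $r$ to zero at a time $T\leq2r_0/(k_1\bar c)$.

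Below, $C$ and $O(\cdot)$ are independent of $r_0$ and $\tau$, and $o(1)$ tends to zero with $r_0$, uniformly in $\tau$. We will keep $y:=k_1R^{-1}(x_*-\bar x)/r^2$ bounded. Then $(x_*,\sigma_*)=(z,0)+o(1)$, the reference lands at $(\bar x(T),0)$, and
\begin{equation}\label{ec:y}
y'=(2c-\omega J)y+e+o(1).
\end{equation}

Along the reference, let $\theta_*=\theta(\sigma_*)$ and
\begin{equation*}
w:=K\theta_*+\frac{\dot\sigma_*+\dot v}{\beta k}=R\left(K\theta(e)+F\right)+\frac{a(z)}{k_1}+o(1),
\end{equation*}
so that $\|w\|\leq1-\bar c/5+o(1)$. Define the perturbation, as a function of time, by
\begin{equation}\label{ec:pert}
\text{(i)}\ \ I+\Delta=K,\quad\delta=kw;\qquad\qquad\text{(ii)}\ \ I+\Delta=\beta(K-w\theta_*^T),\quad\delta=0 .
\end{equation}
In both cases the reference solves \eqref{ec:loop}. Let $r_0$ be small. In case (i), $\|\delta\|\leq(1-\bar c/6)k_0$, which gives the stated bound. In case (ii), the matrix $K-w\theta_*^T$ has norm at most $3$ and symmetric part at least $\bar c/6$. Hence $\|\Delta\|^2\leq1-\beta\bar c/3+9\beta^2=\gamma_0^2$.

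\paragraph{The variational equation}
Let $(\eta,\xi)$ solve the linearization of \eqref{ec:loop} along the reference, with the perturbation \eqref{ec:pert} held fixed. Denote its transition matrix by $\Phi$, and put $X=R^{-1}\xi$ and $k_x=\partial_xk(z,0)$. Since $\theta^TD\theta=0$, both cases give $(I+\Delta)D\theta(\sigma_*)=\beta KD\theta(\sigma_*)$. Therefore
\begin{equation}\label{ec:var}
\begin{split}
\eta'&=\frac r{k_1}\left(RX+O(1)\eta\right),\\
X'&=(M+o(1))X+\frac r{k_1}\left(R^{-1}B+gk_x+o(1)\right)\eta,\qquad M:=-\omega J-KD\theta(e).
\end{split}
\end{equation}
In case (i), $B=-Da(z)$ and $g=-K\theta(e)$. In case (ii), $B=-Da(z)+a(z)k_x/k_0$ and $g=\beta F$. By hypothesis, $B$ is invertible. Expanding in $s$, with $X_\parallel=X_1+iX_2$, we find
\begin{equation}\label{ec:M}
MX=\Big(-i\omega X_\parallel-(b+i)X_2+(1-ib)s^TX_\perp,\ \ -X_\perp+sX_1\Big)+O(\|s\|^2)X .
\end{equation}
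For $s=0$, the eigenvalues of $M$ are $-1$ on $\R^{n-2}$ and the roots of $\lambda^2+\lambda+\omega(\omega-b)=0$ on $\mathbb C$.

We use two rescalings of $\eta$, namely $\hat\eta=r\eta/k_1$ and $Y=k_1R^{-1}\eta/r$. When $X_\parallel\neq0$, define
\begin{equation*}
\psi=\arg X_\parallel,\qquad\chi=\frac{X_\perp}{|X_\parallel|},\qquad q=\left(\frac{Y_\parallel}{X_\parallel},\frac{Y_\perp}{|X_\parallel|}\right),\qquad\Gamma(\psi)=-(b+i)\exp(-i\psi)\sin\psi .
\end{equation*}
Let $Z^0=(s,y,\psi,\chi)$ and $Z=(Z^0,q)$. Delete the $o(1)$ terms in \eqref{ec:y} and \eqref{ec:var}, together with the $\eta$-terms on the right of \eqref{ec:var}. Then $Z$ obeys a smooth autonomous control system, which we call $\Sigma$. Up to terms of second order in $(s,\chi)$, it reads
\begin{equation}\label{ec:Sigma}
\begin{aligned}
y_\parallel'&=1+(2c-i\omega)y_\parallel,& s'&=\nu,\qquad y_\perp'=s+2cy_\perp,\\
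\psi'&=\im\Gamma-\omega,&\chi'&=s\cos\psi-(1+\re\Gamma)\chi,\\
q_\parallel'&=1+(c-\Gamma)q_\parallel,&q_\perp'&=\chi+(c-\re\Gamma)q_\perp,
\end{aligned}
\end{equation}
and $(\log|X_\parallel|)'=\re\Gamma$. The variables $(s,y)$ and $Z^0$ form closed subsystems of $\Sigma$. While $Z^0$ is bounded, the deleted terms perturb the equations for $Z^0$ and $\log|X_\parallel|$ by
\begin{equation}\label{ec:error}
o(1)+O(\varkappa),\qquad\varkappa:=\frac{\|\hat\eta\|}{|X_\parallel|}=\frac{r^2\|q\|}{k_1^2},
\end{equation}
and the equation for $q$ by $\|q\|$ times this amount.

The system $\Sigma$ has a curve of equilibria, parametrized by $p=-\tan\psi\in[(1-\epsilon)b,(1+\epsilon)b]$ with $|\psi|<\pi/2$. On it, $c=\bar c$, the variables $s,\nu,y_\perp,\chi,q_\perp$ vanish, $\Gamma=\lambda+i\omega$, and
\begin{equation*}
\lambda=\frac{p(b-p)}{1+p^2},\qquad\omega=b+\frac{p-b}{1+p^2},\qquad y_\parallel=\frac1{i\omega-2\bar c},\qquad q_\parallel=\frac1{\Gamma-\bar c}.
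\end{equation*}
These inputs are allowed, $|\lambda|\leq2\epsilon b^2$, and $(\exp(i\psi),0)$ is an eigenvector of $M$ for $\lambda$. We label the end $p=(1-\epsilon)b$ by $+$ and the other end by $-$. Then $\lambda_+>0>\lambda_-$ and
\begin{equation}\label{ec:rates}
\bar c\leq2\epsilon|\lambda_\pm|.
\end{equation}
So both expansion and contraction are much faster than the decay of $r$.

\begin{lem}\label{lem:control}
The linearizations of $\Sigma$ at $(Z_\pm,U_\pm)$ are controllable. Moreover, allowed inputs steer $\Sigma$ in finite time from $Z_+$ to $Z_-$, and from $Z_-$ to $Z_+$.
\end{lem}

\textit{Proof.}
At any point of the curve, the linearization splits according to the two columns of \eqref{ec:Sigma}. Denote increments by a tilde. We have $\Gamma_\psi=-(b+i)\exp(-2i\psi)=-i(2\Gamma+1-ib)$. Put
\begin{equation*}
\Theta=\frac{\Gamma_\psi}{i\omega-1-\lambda-\bar c},\qquad Q_1=\frac{\tilde y_\parallel}{y_\parallel},\qquad Q_2=\frac{\tilde q_\parallel}{q_\parallel}+\Theta\tilde\psi .
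\end{equation*}
The first column becomes
\begin{equation*}
\tilde\psi'=-(1+2\lambda)\tilde\psi-\tilde\omega,\qquad
Q_1'=(2\bar c-i\omega)Q_1+2\tilde c-i\tilde\omega,\qquad
Q_2'=(\bar c-\lambda-i\omega)Q_2+\tilde c-\Theta\tilde\omega .
\end{equation*}
As $\omega>0$, its five eigenvalues are distinct unless $\lambda=-\bar c$. The input rows $(2,-i)$ and $(1,-\Theta)$ are independent over $\mathbb C$, because $|\Theta|>\frac12$. By the Hautus test, the first column is controllable along the whole curve.

For each coordinate of $\R^{n-2}$, the second column is an integrator that drives two controllable systems. Their spectra are $\{2\bar c\}$ and $\{-1-\lambda,\bar c-\lambda\}$, which are disjoint at both ends of the curve by \eqref{ec:rates}. This proves the first assertion.

For $\nu=0$, the set on which the variables of the second column vanish is invariant. Within it, each equilibrium of the curve can be steered to and from all nearby states, with inputs close to its own, since its linearization is controllable \cite[Chapter 3]{Sontag1998}. Mutual reachability is thus an equivalence relation with open classes on a connected curve. \IEEEQEDclosed

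Lemma~\ref{lem:control} is useful once $\varkappa$ is small. To arrive there, we write \eqref{ec:y} and \eqref{ec:var} in terms of $\hat\eta$. Up to $o(1)$ errors in the coefficients, they become
\begin{equation}\label{ec:inner}
\phi'=\omega,\quad s'=\nu,\quad y'=(2c-\omega J)y+e,\quad\hat\eta'=-c\hat\eta,\quad X'=MX+(R^{-1}B+gk_x)\hat\eta .
\end{equation}
Let $\ell X=\omega_+X_1-\lambda_+X_2$. This is a left eigenvector of $M$ for $\lambda_+$ when $s=0$ and $\omega=\omega_+$.

\begin{lem}\label{lem:excite}
Start \eqref{ec:inner} at $(s,y)=(0,y_+)$, with any $\phi$ and any $(\hat\eta,X)\neq0$. There is an allowed input such that $U=U_+$ and $(s,y)=(0,y_+)$ after a finite time, and
\begin{equation*}
A:=\lim_{\tau\to\infty}\exp(-\lambda_+\tau)\,\ell X(\tau)\neq0 .
\end{equation*}
\end{lem}

\textit{Proof.}
Write $\lambda,\omega$ for $\lambda_+,\omega_+$, and let $B\hat\eta(0)=(B_\parallel,B_\perp)$. We may assume that the constant input $U_+$ gives $A=0$. Let $X^\circ$ be the corresponding solution. There are three cases.

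1. Suppose $B_\parallel\neq0$. We vary only $c$, which leaves $M$ unchanged. Define $c=-P'/P$, where $P^2=\exp(-2\bar c\tau)+\varphi$, $P>0$, and $\varphi\in C_c^\infty(0,1)$ is real and small in $C^1$. Then $\hat\eta=P\hat\eta(0)$ and $(P^2\exp(i\omega\tau)y_\parallel)'=P^2\exp(i\omega\tau)$. Hence $y$ returns to $y_+$ if $\int\varphi\exp(i\omega\tau)\,d\tau=0$. Consider
\begin{equation*}
\mathcal I:=\int_0^1\left(P-\exp(-\bar c\tau)\right)\exp(-(\lambda+i\omega)\tau)\,d\tau .
\end{equation*}
Its first-order term in $\varphi$ is $\frac12\int\varphi\exp((\bar c-\lambda-i\omega)\tau)\,d\tau$. Since $\lambda\neq\bar c$, we can choose $\varphi$ satisfying the return condition and with $\mathcal I\neq0$. Perform this maneuver after waiting for a time $\tau_1$ with $U=U_+$. Variation of constants gives
\begin{equation*}
A=\exp(-(\lambda+\bar c)\tau_1)\left[\ell\big(\exp(-i\phi(0)-i\omega\tau_1)\,\mathcal IB_\parallel\big)+C_0\right],
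\end{equation*}
where $C_0$ comes from $gk_x$ and does not depend on $\tau_1$. The bracket is not constant in $\tau_1$, so $A\neq0$ for some $\tau_1$.

2. Suppose $B_\parallel=0$ and $X_\perp^\circ\not\equiv0$. We vary only $\nu$, taking $s=\varepsilon\varphi$ with $\varphi\in C_c^\infty((0,1),\R^{n-2})$. Then $y$ returns to $y_+$ if $\int\exp(-2\bar c\tau)\varphi\,d\tau=0$. The component $g_\parallel$ has no first-order variation, so \eqref{ec:M} gives
\begin{equation*}
\frac{dA}{d\varepsilon}\Big|_{\varepsilon=0}=(\omega+b\lambda)\int_0^1\exp(-\lambda\tau)\,\varphi^TX_\perp^\circ\,d\tau .
\end{equation*}
As $(X_\perp^\circ)'=-X_\perp^\circ+\exp(-\bar c\tau)B_\perp$, the function $\exp(-\lambda\tau)X_\perp^\circ$ is a nonzero combination of exponentials with decay rates $\lambda+\bar c$ and $\lambda+1$. Both differ from $2\bar c$. Hence some $\varphi$ satisfying the return condition makes the derivative nonzero.

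3. Suppose $B_\parallel=0$ and $X_\perp^\circ\equiv0$. Then $B_\perp=0$, so $\hat\eta\equiv0$, and $X(0)$ is a nonzero planar vector with $\ell X(0)=0$. Consequently $\ell JX(0)\neq0$. A short and small pulse in $\omega$ therefore makes $\ell X\neq0$. Afterwards we return $y_\parallel$ to its equilibrium with $c$ alone. This is possible because the linearization of the $y_\parallel$-equation with input $c$ is controllable for $\omega\neq0$, and it does not affect $X$. \IEEEQEDclosed

We can now contract any single vector strongly, while all others grow by a much smaller power of $r$.

\begin{lem}\label{lem:block}
There is $\varsigma_0>0$ such that the following holds for all small $r_0$. Suppose that the reference has been constructed up to a time $t_1$, at which $r=r_1$ and $\|(s,y-y_+)\|\leq\varsigma_0$. Let $0\neq\zeta\in\R^{2n}$. Then the reference can be continued up to a time $t_2$, with an allowed input and $\|y\|\leq C$, so that
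\begin{enumerate}
\item[(a)] $\|(s,y-y_+)\|\leq\varsigma_0$ at $t_2$, and $r_1^{1+220n\epsilon}\leq r(t_2)\leq r_1/2$;
\item[(b)] $\|\Phi(t,\tilde t)\|\leq r_1^{-7}$ for $t_1\leq\tilde t\leq t\leq t_2$;
\item[(c)] $\|\Phi(t_2,t_1)\zeta\|\leq r_1^{26n-7}\|\zeta\|$.
\end{enumerate}
\end{lem}

\textit{Proof.}
Let $(\eta,\xi)=\Phi(t,t_1)\zeta$. We use the following standard fact \cite[Lemma 9.2]{Khalil2002}. Near an exponentially stable equilibrium, small initial deviations and small additive errors keep a solution in any prescribed neighborhood, and its ultimate bound tends to zero with the errors. The input has five stages, and durations are measured in $\tau$.

1. \emph{Excitation.} Let $\varsigma_1>0$ be given. Under the input of Lemma~\ref{lem:excite}, $\exp(-\lambda_+\tau)X$ tends to a nonzero multiple of $(\exp(i\psi_+),0)$, and $\hat\eta\to0$. Replacing $\zeta$ by $-\zeta$ if necessary, we obtain after a finite time
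\begin{equation}\label{ec:stage1}
\|Z^0-Z^0_+\|<\varsigma_1,\qquad\varkappa<\varsigma_1 .
\end{equation}
These conditions are open and unaffected by positive scaling of $(\hat\eta,X)$. The data with $\phi\in[0,2\pi]$ and $\|(\hat\eta,X)\|=1$ form a compact set. Hence finitely many inputs achieve \eqref{ec:stage1} for all data. They do so also for the true equations and for $\|(s,y-y_+)\|\leq\varsigma_0$, provided $\varsigma_0$ and $r_0$ are small. This stage has bounded duration.

2. \emph{Expansion.} For a duration $(3/\lambda_+)\log(1/r_1)$, apply a linear feedback that stabilizes the subsystem $Z^0$ at $Z^0_+$. Let a small $\varsigma_2>0$ be given. By \eqref{ec:error}, for $\varsigma_1\leq\varsigma_2$ and $r_0$ small enough, $\|Z^0-Z_+^0\|\leq\varsigma_2$ as long as $\varkappa\leq2\varsigma_1$. During that time, \eqref{ec:Sigma} and \eqref{ec:rates} give
\begin{equation*}
\|q-q_+\|'\leq-\tfrac34\lambda_+\|q-q_+\|+C\varsigma_2,
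\end{equation*}
with $C$ independent of $\varsigma_2$. Thus $\|q\|$ exceeds its initial value by at most a constant. Since $r$ decreases, $\varkappa=r^2\|q\|/k_1^2\leq\varsigma_1+o(1)$, so the estimates hold throughout the stage. Initially $\|q\|=O(r_1^{-2})$. At the end, therefore, $\|Z-Z_+\|\leq C\varsigma_2+O(r_1^{1/4})$.

3. \emph{Transfer.} Apply the input of Lemma~\ref{lem:control} that steers $Z_+$ to $Z_-$. Now $q$ is bounded, so $\varkappa=o(1)$. By continuous dependence, $Z$ ends as close to $Z_-$ as desired if $\varsigma_2$ and $r_0$ are small.

4. \emph{Contraction.} For a duration $(52n/|\lambda_-|)\log(1/r_1)$, apply a linear feedback that stabilizes $\Sigma$ at $Z_-$. Then $Z$ stays in a prescribed neighborhood of $Z_-$, in which $(\log|X_\parallel|)'\leq\lambda_-/2$ and $\|(\eta,X)\|\leq C|X_\parallel|$. Hence $\|(\eta,X)\|$ is multiplied by at most $Cr_1^{26n}$.

5. \emph{Return.} Apply the input that steers $Z_-$ to $Z_+$, which brings $(s,y)$ near $(0,y_+)$. Then stabilize the subsystem $(s,y)$ for a fixed duration, so that $\|(s,y-y_+)\|\leq\varsigma_0$.

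The tolerances are chosen backwards. We fix the domain of the last stabilizer, then the neighborhood in stage 4, then $\varsigma_2$, $\varsigma_1$ and $\varsigma_0$, then the last duration, and finally $r_0$. Small tolerances keep the inputs allowed.

By \eqref{ec:rates}, the total decrease of $\log r$ is at most $4\epsilon(3+52n)\log(1/r_1)+C$. It is at least $\log2$ for small $r_0$. This proves (a).

For (b), we apply \eqref{ec:var} to an arbitrary vector. Stages 1, 3 and 5 contribute a bounded factor. In stage 2, $M$ is close to a diagonalizable matrix with largest eigenvalue $\lambda_+$. In a norm adapted to that matrix, $\|\eta\|+\|X\|$ grows at a rate of at most $2\lambda_+$, which gives a factor $Cr_1^{-6}$. In stage 4, $M$ is close to a Hurwitz matrix, so the rate is at most $Cr$, and $\int r\,d\tau\leq2r_0/\bar c$. Altogether $\|\Phi\|\leq Cr_1^{-6}$, which proves (b). Combining the same bounds with the contraction in stage 4 proves (c). \IEEEQEDclosed

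\textit{Proof of Theorem~\ref{theo:negative}.}
Start the reference at $r=r_0$, $\phi=0$, $s=0$ and $y=y_+$. A \emph{cycle} consists of $2n$ successive applications of Lemma~\ref{lem:block}. In the $j$th one, $\zeta$ is the current image of the $j$th coordinate vector under the transition matrix from the start of the cycle. We repeat cycles indefinitely. By (a), $r\to0$, so this defines the reference and the perturbation \eqref{ec:pert} on $[0,T)$.

Consider a cycle $[t_1,t_2]$ and put $r_1=r(t_1)$. By (a) and the choice of $\epsilon$, we have $r\geq r_1^{8/7}$ throughout. So each application of the lemma contributes a factor of at most $r_1^{-8}$. Each coordinate vector is contracted once by (c). For small $r_0$, it follows that
\begin{equation}\label{ec:cycle}
\|\Phi(t,\tilde t)\|\leq r_1^{-16n}\quad(t_1\leq\tilde t\leq t\leq t_2),\qquad\|\Phi(t_2,t_1)\|\leq\sqrt{2n}\,r_1^{10n+1}\leq r_1^{10n}.
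\end{equation}

Let $\zeta(t)$ now be the difference between another solution of \eqref{ec:loop} and the reference. While $\|\zeta\|\leq r/2$, the second derivatives of the right-hand side of \eqref{ec:loop} between the two solutions are $O(r^{-2})$. Thus $\zeta$ obeys the variational equation up to a remainder of norm at most $r_1^{-3}\|\zeta\|^2$.

Suppose that $\|\zeta(t_1)\|\leq r_1^{63n}$. As long as $\|\zeta\|\leq2r_1^{47n}$, variation of constants and \eqref{ec:cycle} give, for $T\leq\frac14$,
\begin{equation*}
\|\zeta(t)-\Phi(t,t_1)\zeta(t_1)\|\leq4T\,r_1^{-16n-3+94n}\leq r_1^{78n-3}.
\end{equation*}
Hence $\|\zeta\|\leq r_1^{47n}+r_1^{78n-3}<2r_1^{47n}$, and this bound persists during the whole cycle. At its end,
\begin{equation*}
\|\zeta(t_2)\|\leq r_1^{73n}+r_1^{78n-3}\leq r_1^{72n}\leq r(t_2)^{63n}.
\end{equation*}
By induction, every solution that starts within $r_0^{63n}$ of the reference satisfies $\|\zeta(t)\|\leq r(t)/2$ on $[0,T)$. Such a solution stays off $\cS$ before $T$, stays in $\mathcal U$ if $r_0$ is small, and equals $(\bar x(T),0)$ at time $T$. \IEEEQEDclosed

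Two limitations should be kept in mind. First, the ball is very small, and the perturbation is finely tuned and oscillates infinitely often before $T$. The theorem concerns what a robust design can guarantee, and does not describe typical behavior. Second, both theorems concern one fixed feedback law. They do not cover a constant $\kappa$ that is retuned for each initial state, as in \cite[Proposition 1]{Gomez2025}. The counterexample also does not apply to the design in \cite{GomezCortes2019}, whose input matrix is symmetric.

\section{Example}\label{sec:example}

We take the planar example of \cite{Gomez2025}, with the origin moved to the center of the obstacle. Then $G=I$, $h(x)=\|x\|^2-1$, $x_{goal}=(1,2)^T$ and $\alpha=1$. Near the ray $\cN=\{-l\,x_{goal}/\sqrt5:l>1\}$, the CBF constraint is active and the smoothing used there has no effect. The field is
\begin{equation*}
v(x)=x_{goal}-\frac{x^Tx_{goal}}{\|x\|^2}\,x-\frac{\|x\|^2-1}{2\|x\|^2}\,x .
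\end{equation*}
It has the false equilibrium $x_e=-x_{goal}/\sqrt5$, with eigenvalues $-1$ and $\sqrt5$. The ray $\cN$ is invariant, and its points converge to $x_e$.

\paragraph{Constant misalignment}
Let $\Delta=-0.1J$, a misalignment of less than six degrees, so that $\gamma=0.1$ and $\mu=0$. Consider the usual gain $k=\kappa+d+\|\dot v\|$ with $\kappa\leq0.01\varepsilon_1d$. By Corollary~\ref{cor:negative}, some disturbance $\|\delta(t)\|\leq d$ sends an open ball of initial states to $x_e$. If the same gain is divided by $m^*=0.9975$, Theorem~\ref{theo:positive} shows that, for every admissible disturbance, only a null set of initial states lands on $\cN$.

\paragraph{Norm-bounded uncertainty}
The simulations in \cite{Gomez2025} use $\|\Delta\|\leq0.5$ and $\mu=-0.5$. Here $m^*=1+\mu$. For any fixed $\kappa$, the gain used there therefore already gives a nonsingular reaching phase.

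\section{Conclusion}\label{sec:conclusion}

Finite-time reaching and almost global convergence of the sliding motion do not imply almost global convergence of a unit-vector sliding mode loop. For perturbations that are locally Lipschitz in the state, the implication is restored by an explicit gain whenever $\gamma<2\sqrt2/3$, and the correction of order $\gamma^2$ for a small misalignment is optimal in order. We have not determined the best constant in this correction, nor the value of $\gamma$ between $2\sqrt2/3$ and $\gamma_0$ at which high gain stops being sufficient. It is also open whether a perturbation that is continuous in time can collapse an open set, and whether the phenomenon occurs with adaptive gains or higher-order sliding modes.

\end{document}
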